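\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Km}{K_{\max}}
\DeclareMathOperator{\supp}{supp}

\title{\bf A Short Proof of Posterior Contraction for the\\ Bayesian Sparse Gaussian Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao, Xie and Xu studied a spike-and-slab LASSO prior for Gaussian mixtures with $n$ observations, at most $\Km$ clusters and jointly $s$-sparse centers in $\R^p$. Their main theorem says that the posterior of the mean matrix contracts at the squared rate $s\log p+n\log\Km$. We give a short elementary proof of this rate, using no tests, sieves or covering numbers. The denominator of the posterior is bounded deterministically, and a fractional moment of the numerator is bounded one row at a time. The printed theorem needs three corrections. Two of them are conditions that the original proof already uses. The third is that the spectral norm of the noise covariance must be bounded by a constant below $1+\kappa$, where $\kappa$ is the exponent in the sparsity prior. Counterexamples show that the statement is false without any one of these corrections, and that the threshold $1+\kappa$ is exact.
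\end{abstract}

\section{Introduction}\label{sec:intro}

In many clustering problems, such as grouping cells by gene expression, the variables far outnumber the observations and only a few of them distinguish the groups. Gaussian mixtures with sparse centers are a standard model for such data. On the frequentist side, \citet{azizyan} and \citet{cai} studied the clustering error under sparsity, and \citet{pham} recently studied recovery of the mixing measure by penalized likelihood.

A Bayesian analysis can leave both the number of clusters and the relevant variables unknown. \citet{yao} combined the mixture of finite mixtures \citep{miller} with the spike-and-slab LASSO prior \citep{rockova}. Their main result, Theorem 3.1, is a contraction rate for the posterior computed with an identity working covariance. Its proof follows the testing method of \citet{ghosal}. It rests on five lemmas, which concern prior concentration, a thresholded support, tests under misspecification, the entropy of a sieve, and the prior mass outside that sieve. We know of no other proof. All our references to that paper are to its arXiv version.

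Shorter arguments exist for related problems. Tempered posteriors contract under a prior mass condition alone \citep{zhang,bhattacharya}, and \citet{gaiffas} used tempering for sparse mixtures. In the present model, that argument applies only when the working variance strictly exceeds the true one, so it misses even the well-specified case. For ordinary posteriors, \citet{walker04}, \citet{zhang}, \citet{walker07}, \citet{xing} and \citet{jiang} sum fractional powers of prior masses over a cover of the parameter space by small sets. \citet{castillo15} and \citet{gao} bound the Bayes formula directly, one model at a time, for priors that are exactly supported on low-dimensional subspaces. The spike-and-slab LASSO prior has no exact zeros, so every one of its models involves all $p$ variables.

This paper makes two contributions. First, we prove the contraction rate from Jensen's inequality and elementary integrals. The fractional power comes from the work just cited, and we use it in the form found in \citet{xing}. The lower bound on the denominator follows \citet{castillo15}; see also \citet{dalalyan}. Projecting the noise onto a model is also standard, as in \citet{gao}. What shortens the proof is that we split the prior only according to its own discrete variables. After a convexity argument removes the noise correlations, each piece factorizes over rows, and one scalar inequality handles the continuous spike. Second, we show that the printed theorem is false as it stands, and that each hypothesis we change has to be changed.

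Section \ref{sec:model} describes the model and compares our assumptions with the original ones. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses them. The complete proof of the contraction theorem is in Appendices \ref{app:architecture}--\ref{app:main}. Appendix \ref{app:counter} contains the counterexamples and is not needed for that proof.

\medskip
\noindent\textbf{Notations:}
We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$. For a matrix $X$, the vector $X_j$ is its $j$th row, $\supp(X)=\{j:X_j\ne0\}$, and $\|X\|_1=\sum_{j,k}|X_{jk}|$. The Euclidean or Frobenius norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order. The Laplace density with rate $\tau$ is $\psi(x\mid\tau)=(\tau/2)e^{-\tau|x|}$. It has variance $2/\tau^2$ and moment generating function $(1-u^2/\tau^2)^{-1}$ for $|u|<\tau$. True parameters carry an asterisk, and $\E_*$ is the expectation under them.

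\section{Model}\label{sec:model}

\subsection{Gaussian mixture model and clustering}

A labeling $z\in[K]^n$ has membership matrix $L\in\{0,1\}^{n\times K}$, where $L_{ik}=1$ exactly when $z_i=k$, and cluster sizes $n_k=\sum_iL_{ik}$. If the columns of $\mu\in\R^{p\times K}$ are the cluster centers, the mean matrix is $X=\mu L^T$. We observe
\[
Y=X^*+E,\qquad X^*=\mu^*(L^*)^T,
\]
where the $n$ columns of $E$ are independent $N_p(0,\Sigma^*)$ vectors. The true centers $\mu^*\in\R^{p\times K^*}$ satisfy $|\supp(\mu^*)|\le s$, with $1\le s\le p$. The target rate is
\[
r_n=s\log p+n\log\Km,
\]
where $\Km$ is the largest number of clusters allowed by the prior.

\subsection{Prior and assumptions}

Fix constants $\kappa,\lambda>0$, let $\alpha,\lambda_0,\lambda_1>0$, and put $\beta=p^{1+\kappa}\log p$. The prior $\Pi$ of \citet{yao} is generated as follows.
\begin{enumerate}
\item Draw $K\in[\Km]$ with $\pi(K)\propto\lambda^K/K!$. Draw weights $w$ from the symmetric $\mathrm{Dirichlet}_K(\alpha)$ distribution, and then draw $z_1,\dots,z_n$ independently from $w$.
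\item Independently, draw $\theta\sim\mathrm{Beta}(1,\beta)$. Put each $j\in[p]$ into a set $S$ independently with probability $\theta$.
\item Draw the entries $\mu_{jk}$ independently, from the slab $\psi(\cdot\mid\lambda_1)$ if $j\in S$ and from the spike $\psi(\cdot\mid\lambda_0)$ if $j\notin S$.
\end{enumerate}
We call $m=(K,z,S)$ the \emph{structure}. Its prior probability is $\pi(m)=\pi(K)\pi(z\mid K)\pi(S)$. The working likelihood is proportional to $\exp(-\|Y-X\|^2/2)$, whatever $\Sigma^*$ may be.

\begin{assumption}\label{a:rank}
(Low rank) $K^*\le\min(s,\Km)$ and $\Km\log n\lesssim\log p$.
\end{assumption}

\begin{assumption}\label{a:hyper}
(Hyperparameters) For some constant $\gamma>0$,
\[
\alpha\ge1,\qquad \lambda_0\ge2\log(p/s)\sqrt{\frac{np}{s\log p}},\qquad
\lambda_1\gtrsim n^{-\gamma},\qquad \lambda_1\|\mu^*\|_1\lesssim r_n .
\]
\end{assumption}

\begin{assumption}\label{a:noise}
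(Noise level) $\Sigma^*\preceq\sigma^2I_p$ for a constant $\sigma>0$ with $\sigma^2<1+\kappa$.
\end{assumption}

\citet{yao} also assume that $p/n\to\infty$, that $s\to\infty$, that $\|X^*\|^2=O(sn)$, that the centers are separated, and that the spectrum of $\Sigma^*$ is bounded below. We need none of these. The remaining differences are the following three, each justified by the corresponding part of Theorem \ref{thm:counter}.

\begin{enumerate}
\item[(a)] \emph{The noise level.} The printed theorem imposes no relation between $\kappa$ and the bound on $\Sigma^*$. The last step of its proof bounds the expected integral of the likelihood ratio outside the sieve by the prior mass there. For $\Sigma^*=\sigma^2I_p$, however, that ratio has mean $\exp\{(\sigma^2-1)\|X-X^*\|^2/2\}$, which exceeds one when $\sigma>1$ and $X\ne X^*$. Assumption \ref{a:noise} covers $\Sigma^*\preceq I_p$ for every $\kappa>0$. It covers any bounded family of covariances once $\kappa$ is large enough.

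\item[(b)] \emph{The slab rate.} The printed condition is $\lambda_1^2\|\mu^*\|\lesssim s\log p$. A square is evidently missing, since the proof of their Lemma B.1 uses $\lambda_1^2\|\mu^*\|^2\lesssim s\log p$. The latter condition implies ours, because it gives
\[
\lambda_1\|\mu^*\|_1\le\sqrt{sK^*}\,\lambda_1\|\mu^*\|\lesssim s\sqrt{K^*\log p}\lesssim s\log p .
\]

\item[(c)] \emph{The number of clusters.} Their Assumption 1 reads $K\log n\lesssim\log p$. The proof of their Lemma B.4 applies it to every $K\le\Km$, and we read it in the same way.
\end{enumerate}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Posterior contraction rate}

Write $D=X-X^*$. The working log-likelihood ratio and the posterior are
\[
\ell(X)=\langle E,D\rangle-\tfrac12\|D\|^2,\qquad
\Pi(U\mid Y)=\frac{\int_Ue^{\ell}\,d\Pi}{\int e^{\ell}\,d\Pi}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:rank}--\ref{a:noise} there are constants $c,C>0$ such that, for all sufficiently large $n$ and every $M>0$,
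\[
\E_*\Pi\bigl\{\|\mu L^T-\mu^*(L^*)^T\|^2\ge M(s\log p+n\log\Km)\bigm|Y\bigr\}\le e^{-(cM-C)r_n}.
\]
In particular, this posterior probability tends to zero in probability for every constant $M>C/c$. The constants and the threshold for $n$ depend only on $\kappa,\lambda,\gamma,\sigma$ and the constants implicit in the assumptions.
\end{theorem}

The proof raises the posterior probability to a power $a<1$. The $a$th powers of the prior weights remain summable over $S$ when $a(1+\kappa)>1$. The $a$th power of the maximized likelihood ratio of a row is integrable when $a\sigma^2<1$. Assumption \ref{a:noise} says exactly that both requirements can be met.

\begin{remark}
Integrating the tail bound shows that the posterior mean $\widehat X$ satisfies $\E_*\|\widehat X-X^*\|^2\lesssim r_n$. Also, the proof uses only that $E$ is a centered Gaussian vector in $\R^{pn}$ with covariance at most $\sigma^2I_{pn}$. The clusters may therefore have different covariances, and the observations may be dependent.
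\end{remark}

\subsection{Necessity of the corrections}

\begin{theorem}\label{thm:counter}
Fix any $\kappa,\lambda>0$ and $\alpha\ge1$, and let $\Sigma^*=\sigma^2I_p$. Modify Assumptions \ref{a:rank}--\ref{a:noise} in any one of the following ways.
\begin{enumerate}
\item[(a)] Take any constant $\sigma^2\ge1+\kappa$.
\item[(b)] Take $\sigma=1$, and replace $\lambda_1\|\mu^*\|_1\lesssim r_n$ by $\lambda_1^2\|\mu^*\|\lesssim s\log p$.
\item[(c)] Take any constant $\sigma^2\in[1,1+\kappa)$, and replace $\Km\log n\lesssim\log p$ by $K^*\log n\lesssim\log p$.
\end{enumerate}
Then there is a sequence of problems satisfying the modified assumptions for which
\[
\Pi(\|X-X^*\|^2\ge Mr_n\mid Y)\to1
\]
in probability, for every constant $M>0$.
\end{theorem}

In all the examples $p/n\to\infty$, $s\to\infty$, $\lambda_0/\lambda_1\to\infty$ and $\|X^*\|^2=O(sn)$. Any two true centers are at distance at least one, and the printed bound on $\lambda_1$ holds. In (a) and (c) the squared bound holds too. The additional hypotheses of \citet{yao} therefore do not exclude the examples.

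\begin{remark}
Part (c) leaves out $\sigma<1$, and in that case $K^*\log n\lesssim\log p$ does suffice. Take $a=1$ and $b=\sigma^2$ in the proof below. Fubini's theorem gives $\E_*Z_b\le1$, which replaces Lemma \ref{lem:num}, the only place where the bound on $\Km$ is used. This is the known argument for tempered posteriors.
\end{remark}

\section{Discussion}\label{sec:discussion}

The threshold in Assumption \ref{a:noise} has a simple interpretation. Moving one variable into the slab costs about $(1+\kappa)\log p$ in log prior probability. The most extreme of $p$ pure noise variables gains about $\sigma^2\log p$ in working log-likelihood. Thus $\kappa$ determines how far the working model may understate the noise variance, and it should be chosen with the scale of the data in mind. It would be useful to know whether a prior on the noise variance removes this restriction while still allowing an equally short proof.

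\appendix
\section{Proofs for Section \ref{sec:theory}}

\subsection{Proof architecture}\label{app:architecture}

Throughout, $n$ is large, so that $p\ge3$ and $\beta\ge p$. By Assumption \ref{a:noise} we can fix $a,b\in(0,1)$ with
\begin{equation}\label{eq:ab}
a(1+\kappa)>1,\qquad a\sigma^2<b .
\end{equation}
We compare the two integrals
\[
Z=\int e^{\ell}\,d\Pi,\qquad
Z_b=\int\exp\Bigl(\langle E,D\rangle-\frac b2\|D\|^2\Bigr)d\Pi .
\]
Let $S_0=\supp(\mu^*)$ if $s\le p/2$, and $S_0=[p]$ otherwise. In both cases, the bound on $\lambda_0$ and the inequality $2\log2>1$ give
\begin{equation}\label{eq:S0}
\supp(\mu^*)\subseteq S_0,\qquad|S_0|\le2s,\qquad n(p-|S_0|)/\lambda_0^2\le s\log p .
\end{equation}

\begin{lemma}\label{lem:prior}
There is a constant $C_\lambda$ such that every structure $m=(K,z,S)$ with $|S|=t$ satisfies
\[
\pi(m)\le t!\,\beta^{-t},\qquad
-\log\pi(m)\le t\log(2\beta)+3n\log K+C_\lambda K\log(eK).
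\]
\end{lemma}

\begin{lemma}\label{lem:den}
For every $Y$, every structure $m=(K,z,S)$ and every $\nu\in\R^{p\times K}$ with $\supp(\nu)\subseteq S$,
\begin{equation}\label{eq:den}
\begin{split}
\log Z\ge{}&\ell(\nu L^T)+\log\pi(m)-\lambda_1\|\nu\|_1\\
&-|S|\bigl\{1+K\log(1+\sqrt n/\lambda_1)\bigr\}-n(p-|S|)/\lambda_0^2 .
\end{split}
\end{equation}
Under Assumptions \ref{a:rank} and \ref{a:hyper}, there is a constant $C_1$ such that $Z\ge e^{-C_1r_n}$ for every $Y$.
\end{lemma}

\begin{lemma}\label{lem:num}
Under Assumptions \ref{a:rank}--\ref{a:noise}, there is a constant $C_2$ such that $\E_*Z_b^a\le e^{C_2r_n}$.
\end{lemma}

\subsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
The beta integral gives
\[
\pi(S)=\frac{\beta\,t!}{\prod_{i=0}^t(\beta+p-i)},\qquad\text{so}\qquad
\tfrac12(2\beta)^{-t}\le\pi(S)\le t!\,\beta^{-t}.
\]
Also $\pi(K)\ge e^{-\lambda}(\lambda/K)^K$. If $K=1$, then $\pi(z\mid K)=1$. If $K\ge2$, we apply Jensen's inequality to $\pi(z\mid K)=\E\prod_iw_{z_i}$. The standard bounds $\log x-1/x\le\Psi(x)\le\log x$ for the digamma function then give
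\[
\log\pi(z\mid K)\ge n\,\E\log w_1=n\{\Psi(\alpha)-\Psi(K\alpha)\}\ge-n(1+\log K)\ge-3n\log K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:den}]
Put $\lambda'=\lambda_1+\sqrt n$. Let $Q$ be the law of $\mu=\nu+W$, where $W$ has independent Laplace entries, of rate $\lambda'$ in the rows of $S$ and of rate $\lambda_0$ in the other rows. By the triangle inequality,
$\psi(u+x\mid\lambda_1)\ge(\lambda_1/\lambda')e^{-\lambda_1|u|}\psi(x\mid\lambda')$. Hence, as measures,
\[
\Pi(\cdot\mid m)\ge(\lambda_1/\lambda')^{K|S|}e^{-\lambda_1\|\nu\|_1}\,Q .
\]
Since $W$ is centered and $\ell$ is quadratic, Jensen's inequality gives
\[
\log\int e^\ell\,dQ\ge\ell(\nu L^T)-\tfrac12\E\|WL^T\|^2
=\ell(\nu L^T)-\frac{n|S|}{(\lambda')^2}-\frac{n(p-|S|)}{\lambda_0^2}.
\]
Together with $Z\ge\pi(m)\int e^\ell\,d\Pi(\cdot\mid m)$ and $(\lambda')^2\ge n$, these two displays prove \eqref{eq:den}.

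Now take $\nu=\mu^*$ and $m=(K^*,z^*,S_0)$, so that $\ell(\nu L^T)=0$. Lemma \ref{lem:prior} and $K^*\le s\le p$ give $-\log\pi(m)\lesssim r_n$. Moreover, $K^*\log(1+\sqrt n/\lambda_1)\lesssim K^*\log n\lesssim\log p$. By \eqref{eq:S0} and Assumption \ref{a:hyper}, every term on the right of \eqref{eq:den} is therefore $O(r_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:num}]
\textbf{Step 1: Factorize over rows.}
By H\"older's inequality, $\log Z_b$ is a convex function of $E$. Hence so is $Z_b^a=\exp(a\log Z_b)$. Add to $E$ an independent matrix with independent $N_p(0,\sigma^2I_p-\Sigma^*)$ columns. By conditional Jensen, this can only increase the expectation of $Z_b^a$. We may thus assume that the entries of $E$ are independent $N(0,\sigma^2)$ variables.

Given the structure, the rows of $D$ are independent under the prior. Therefore
\[
Z_b=\sum_m\pi(m)\prod_{j=1}^pJ_{mj},\qquad
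J_{mj}=\int\exp\Bigl(\langle E_j,D_j\rangle-\frac b2\|D_j\|^2\Bigr)d\Pi(\cdot\mid m).
\]
The map $x\mapsto x^a$ is subadditive and the rows $E_j$ are independent, so
\begin{equation}\label{eq:factor}
\E Z_b^a\le\sum_m\pi(m)^a\prod_{j=1}^p\E J_{mj}^a .
\end{equation}

\noindent\textbf{Step 2: Bound one row.}
Let $g\sim N(0,\sigma^2)$ and $A=(1-a\sigma^2/b)^{-1/2}$, which is finite by \eqref{eq:ab}. Then
\[
\E e^{ag^2/(2b)}=A,\qquad \E\bigl[g^2e^{ag^2/(2b)}\bigr]=\sigma^2A^3 .
\]
Fix $m=(K,z,S)$. The vector $D_j$ lies in the span of $X_j^*$ and the columns of $L$. This is a fixed subspace of dimension at most $K+1$; let $P$ be the orthogonal projection onto it. Maximizing the integrand over this subspace gives $J_{mj}\le\exp\{\|PE_j\|^2/(2b)\}$. Hence
\begin{equation}\label{eq:anyrow}
\E J_{mj}^a\le B:=A^{\Km+1}\qquad\text{for every }j .
\end{equation}

If $j\notin S\cup S_0$, then $X_j^*=0$ and the row is drawn from the spike. Substituting $x=\sqrt{n_k}\,\mu_{jk}$ in each nonempty cluster gives
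\[
J_{mj}=\prod_{k:\,n_k>0}f\bigl(g_k,\lambda_0/\sqrt{n_k}\bigr),\qquad
f(g,\tau)=\int e^{gx-bx^2/2}\psi(x\mid\tau)\,dx,
\]
where the variables $g_k=n_k^{-1/2}\sum_{i:z_i=k}E_{ji}$ are independent $N(0,\sigma^2)$. For all real $g$ and all $\tau>0$,
\begin{equation}\label{eq:scalar}
f(g,\tau)^a\le1+\frac{2g^2}{\tau^2}\,e^{ag^2/(2b)} .
\end{equation}
Indeed, if $2g^2\ge\tau^2$, this follows from $f\le e^{g^2/(2b)}$. If $2g^2<\tau^2$, it follows by dropping the term $-bx^2/2$, which gives $f\le(1-g^2/\tau^2)^{-1}\le1+2g^2/\tau^2$. Taking expectations in \eqref{eq:scalar} and using $\sum_kn_k=n$, we obtain
\begin{equation}\label{eq:nullrow}
\E J_{mj}^a\le\prod_k\Bigl(1+\frac{2\sigma^2A^3n_k}{\lambda_0^2}\Bigr)
\le\exp\Bigl(\frac{2\sigma^2A^3n}{\lambda_0^2}\Bigr)\qquad\text{for }j\notin S\cup S_0 .
\end{equation}

\noindent\textbf{Step 3: Sum over structures.}
Use \eqref{eq:anyrow} for $j\in S\cup S_0$ and \eqref{eq:nullrow} for the other rows. By \eqref{eq:S0}, the product in \eqref{eq:factor} is at most $B^{|S|+2s}\exp(2\sigma^2A^3s\log p)$. There are at most $\Km^{n+1}p^t/t!$ structures with $|S|=t$, and each has $\pi(m)^a\le t!\,\beta^{-at}$ by Lemma \ref{lem:prior}. Thus
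\[
\E Z_b^a\le\Km^{n+1}B^{2s}\exp(2\sigma^2A^3s\log p)\sum_{t=0}^p\Bigl(\frac{pB}{\beta^a}\Bigr)^t .
\]
Assumption \ref{a:rank} gives $B=p^{o(1)}$, so $pB/\beta^a\le p^{1-a(1+\kappa)+o(1)}\to0$ by \eqref{eq:ab}. The sum is eventually at most $2$, and the factor in front of it is $e^{O(r_n)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Markov's inequality under the posterior gives
\[
\Pi(\|D\|^2\ge Mr_n\mid Y)\le e^{-(1-b)Mr_n/2}\,Z_b/Z .
\]
A probability is at most its own $a$th power. Hence, by Lemmas \ref{lem:den} and \ref{lem:num},
\[
\E_*\Pi(\|D\|^2\ge Mr_n\mid Y)\le\exp\bigl\{-a(1-b)Mr_n/2+aC_1r_n+C_2r_n\bigr\}.
\]
This is the claim with $c=a(1-b)/2$ and $C=aC_1+C_2$. Convergence in probability follows because $r_n\ge\log p\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}

\begin{proof}
Fix $M$ and let $U=\{\|D\|^2<Mr_n\}$. In all three cases $\sigma\ge1$ and $\E_*e^{\ell(X)}=\exp\{(\sigma^2-1)\|D\|^2/2\}$. Fubini's theorem and Markov's inequality give
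\begin{equation}\label{eq:lower}
\Pi(U\mid Y)=O_P(1)\,e^{(\sigma^2-1)Mr_n/2}\,\Pi(U)/Z .
\end{equation}
This is the usual route to lower bounds on posterior rates; see \citet{castillo08}. We show in each case that the right side tends to zero. Note that \eqref{eq:den} needs none of the assumptions and holds for every $Y$, so $m$ and $\nu$ may depend on the data.

\medskip
\noindent\textbf{(a)} Fix an integer $K>8+10/\kappa$ and take
\[
K^*=\Km=K,\qquad s=n,\qquad p=\lceil e^n\rceil,\qquad\lambda_1=1,\qquad\lambda_0=p .
\]
Let the true centers be the first $K$ coordinate vectors, and let each cluster have at least $\lfloor n/K\rfloor$ members. Then $r_n\asymp n^2$.

Let $P$ project onto the column space of $L^*$. The variables $G_j=\|PE_j\|^2/(2\sigma^2)$ are independent $\mathrm{Gamma}(K/2,1)$. Put
\[
x=n+(K/2-4)\log n,\qquad T=\{j>K:x\le G_j\le x+1\}.
\]
Each $j>K$ lies in $T$ with probability of order $x^{K/2-1}e^{-x}\asymp n^3/p$. By Chebyshev's inequality, $|T|\asymp n^3$ with probability tending to one.

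Apply \eqref{eq:den} with $m=(K,z^*,[K]\cup T)$. Let $\nu$ agree with $\mu^*$ outside $T$, and for $j\in T$ let $\nu_j$ consist of the $K$ cluster averages of $E_j$. Then
\[
\ell\bigl(\nu(L^*)^T\bigr)=\sigma^2\sum_{j\in T}G_j\ge(1+\kappa)x|T| .
\]
For $j\in T$ we have $\sum_kn_k\nu_{jk}^2=2\sigma^2G_j=O(n)$, so $\|\nu\|_1=K+O(|T|)$. Also $\log(2\beta)=(1+\kappa)n+\log n+O(1)$. Using Lemma \ref{lem:prior}, we obtain
\[
\log Z\ge|T|\Bigl[\bigl\{(1+\kappa)(K/2-4)-1-K/2\bigr\}\log n-O(1)\Bigr]-O(n).
\]
The coefficient in braces equals $\kappa K/2-4\kappa-5>0$. Hence $(\log Z)/r_n\to\infty$ in probability, and \eqref{eq:lower} tends to zero.

\medskip
\noindent\textbf{(b)} Put $h=n^{1/6}$ and take
\[
K^*=\Km=2,\qquad s=n,\qquad p=n^2,\qquad\lambda_1=4h,\qquad\lambda_0=p .
\]
The first cluster consists of observation $1$ alone. Its center equals $h$ in the first $n$ coordinates and zero elsewhere. The second center is zero. Then $\lambda_1^2\|\mu^*\|=16n$ and $r_n\asymp n\log n=o(nh^2)$. Applying \eqref{eq:den} with $K=1$, $S=\emptyset$ and $\nu=0$ gives
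\[
\log Z\ge\ell(0)-O(1)=-\{1/2+o_P(1)\}nh^2 .
\]
On $U$, the Cauchy--Schwarz inequality gives $\sum_{j\le n}X_{j1}\ge nh-\sqrt{nMr_n}\ge nh/2$ for large $n$. Given any structure, the $X_{j1}$ are independent Laplace variables with rates at least $4h$, so $\E e^{2hX_{j1}}\le4/3$. By Markov's inequality, $\Pi(U)\le(4/3)^ne^{-nh^2}$. Thus \eqref{eq:lower} tends to zero.

\medskip
\noindent\textbf{(c)} Take $K^*=1$, $\mu^*=0$, $\Km=n$, $p=n^2$ and $\lambda_1=n^{0.3}$. Symmetry, Jensen's inequality and the bound $\log\cosh u\ge u^2/2-u^4/12$ give
\[
\log\int e^{gx-x^2/2}\psi(x\mid\tau)\,dx
\ge\int\Bigl\{\log\cosh(gx)-\frac{x^2}2\Bigr\}\psi(x\mid\tau)\,dx
\ge\frac{g^2-1}{\tau^2}-\frac{2g^4}{\tau^4}.
\]
Let $m$ have $n$ singleton clusters, and let $(S,\tau)$ be either $([p],\lambda_1)$ or $(\emptyset,\lambda_0)$. Keeping only this structure in $Z$, we find
\begin{equation}\label{eq:singletons}
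\log Z\ge\log\pi(m)+\sum_{j,i}\Bigl(\frac{E_{ji}^2-1}{\tau^2}-\frac{2E_{ji}^4}{\tau^4}\Bigr).
\end{equation}

If $\sigma>1$, take $s=n$, $\lambda_0=p$ and $S=[p]$. Then $-\log\pi(m)=O(p\log n)$, and \eqref{eq:singletons} gives $\log Z\ge\{\sigma^2-1+o_P(1)\}pn^{0.4}$. Since $r_n\asymp n\log n$, \eqref{eq:lower} tends to zero.

If $\sigma=1$, take $s=p$, $\lambda_0=n^{0.4}$ and $S=\emptyset$. The lower bound on $\lambda_0$ is then zero, and $r_n\asymp p\log n$. Now $-\log\pi(m)=O(n\log n)$, and \eqref{eq:singletons} gives $\log Z\ge-o_P(p)$. Put $u=1/\log n$. Given any structure, convexity and the bound $\lambda_0/2$ on both Laplace densities yield
\[
\E e^{-u\|X_j\|^2}\le\sum_k\frac{n_k}n\,\E e^{-un\mu_{jk}^2}\le\frac{\lambda_0}{\sqrt{un}} .
\]
The rows are independent given the structure, so Markov's inequality gives
\[
\Pi(U)\le e^{uMr_n}\bigl(\lambda_0/\sqrt{un}\bigr)^p=\exp\bigl[-\{0.1-o(1)\}p\log n\bigr].
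\]
Again \eqref{eq:lower} tends to zero.
\end{proof}

\end{document}
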